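# The Optimal Order of the Backoff Radius in Worst Case Simplex Volume Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chan, Ma, Ambikapathi, and Chi made Winter's endmember extraction criterion robust by maximizing the smallest simplex volume obtainable when each of the $N$ vertices is backed off by at most $r$. Once $r$ reaches a data-dependent breakdown radius, every simplex scores zero. We determine the worst case order of this radius. For $N\ge3$ and any data cloud of minimal width $w>0$ in $\mathbb R^{N-1}$, it is at least $w/(4320\sqrt N)$, and nearly spherical clouds show that the order $w/\sqrt N$ cannot be improved. Maximum-volume simplices, which motivate the existing initialization, guarantee only the order $w/N$. The underlying result is geometric: in every dimension $d\ge2$, a convex body of width $w$ contains an almost regular simplex whose edges are a dimension-independent multiple of $w$. This determines the order, $d^{-1/2}$, of the Gritzmann–Lassak constant for inscribed simplices. We also show that one randomly oriented semidefinite program attains the optimal order with probability at least $1/2$. The results concern nondegeneracy of the criterion, not estimation error, and the constants are not optimized.

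**Index Terms**—Canonical barrier, endmember extraction, minimal width, robust optimization, semidefinite programming, simplex volume maximization.

## I. INTRODUCTION

Endmember extraction seeks the spectra of the materials that are mixed in the pixels of a hyperspectral image. Winter [2] proposed to estimate them by the vertices of the largest simplex in the data cloud. Chan *et al.* [1] cast this belief as a continuous optimization problem and studied an alternating method, AVMAX, for it. Since noise inflates the cloud, they also introduced a worst case criterion, in which an adversary moves each vertex by at most $r$ before the volume is measured. Their algorithm for it, WAVMAX, starts from the AVMAX output.

The advice in [1] is to raise $r$ with the noise level. This cannot continue indefinitely. Eventually the adversary can flatten every simplex in the cloud, and the criterion no longer distinguishes between candidates. If the cloud lies in a slab of width $w$, this has happened by $r=w/2$. It can happen much earlier, because a simplex has only $N$ vertices with which to be wide in all directions.

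This paper finds how large a radius every cloud of width $w$ supports, and how to compute a simplex that withstands it.

### A. Contributions and Related Works

The contributions are as follows, for full-dimensional data and $N\ge3$.

1) Every convex body of width $w$ in $\mathbb R^{N-1}$ contains a simplex that is regular up to relative distortion $\varepsilon$, with edges of order $\varepsilon^2w$ (Theorem 1).
2) The smallest breakdown radius among clouds of width $w$ is of order $w/\sqrt N$ (Theorem 2).
3) Even an exact solution of Winter's problem can break down at order $w/N$, and moving one vertex need not repair it (Property 2, for $N\ge8$).
4) A semidefinite program (SDP) reaches the order $w/\sqrt N$ with probability at least $1/2$, without knowing $w$ (Theorem 3).

Faster max–min algorithms were developed in [3], and noise bounds for successive projection under the pure pixel assumption in [4], [5]. Our question involves no purity assumption, and its closest antecedent lies in convex geometry. Gritzmann and Lassak [6] asked for the largest $\Lambda_n(d)$ such that every convex body of width $w$ in $\mathbb R^d$ contains a polytope with at most $n$ vertices and width at least $\Lambda_n(d)w$. Lassak's later lower bounds [7] concern $n\ge2d$.

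The order $d^{-1/2}$ is easy with $2d$ vertices, by taking $d$ orthogonal chords of length $w$. It is also easy for simplices in centrally symmetric bodies, which contain a ball of radius $w/2$. For simplices in general bodies, the best lower bound known to us has order $1/d$. It follows from Steinhagen's inradius inequality [8], or from the classical argument in Property 1. The ball gives an upper bound of order $d^{-1/2}$ [9]. We close this gap. The analogous question for volume is treated in [10].

The proof borrows several ideas. It uses the canonical barrier of a cone [11], [12], which rests on work of Cheng and Yau and on Calabi's curvature estimate [13]. The resulting derivative bound is a form of the strong self-concordance used for Dikin walks in [14]. Comparing a martingale in a convex body with a Gaussian is an idea from [15], developed further in [16], [17]. We also use the upper barrier of Batson, Spielman, and Srivastava [18], concentration around an exponentially unlikely event as in [19], and the Gaussian-to-orthogonal comparison of [20].

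### B. Organization of This Paper and Notations

Section II relates the criterion to width. Section III examines maximum-volume simplices, Section IV gives the optimal order, and Section V gives the SDP. Section VI concludes. Longer proofs are in the Appendix.

We write $d=N-1$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\mathbf 1$ is the all-one vector. We fix a matrix $P\in\mathbb R^{N\times d}$ whose columns form an orthonormal basis of $\mathbf 1^\perp$. For a set $\mathcal K$, the notation $V\in\mathcal K^N$ means that the $N$ columns of $V$ lie in $\mathcal K$.

## II. PROBLEM STATEMENT AND CONVEX GEOMETRY

### A. Problem Statement and Assumptions

Let $\widetilde X\in\mathbb R^{d\times L}$ contain the dimension-reduced pixels, and let $\mathcal K$ be their convex hull. We assume only the following.

(A1) $N\ge3$, and $\mathcal K\subset\mathbb R^d$ is compact and convex with nonempty interior.

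Outside Section V, $\mathcal K$ may be any such body. Its *width* is

$$w=\min_{\|u\|=1}\ \max_{x,y\in\mathcal K}u^T(x-y).$$

Comparing support functions shows that $\mathcal K-\mathcal K$ contains the centered ball of radius $w$.

For $V=[v_1,\dots,v_N]$, let $\mathrm{vol}(V)$ and $w(V)$ be the volume and width of the convex hull of its columns. The worst case Winter problem [1, (32)] is

$$\Psi_r(\mathcal K)=\max_{V\in\mathcal K^N}\Phi_r(V),\qquad \Phi_r(V)=\min_{\|u_i\|\le r}\mathrm{vol}(v_1-u_1,\dots,v_N-u_N).\tag{1}$$

The case $r=0$ is Winter's problem. We define the *breakdown radius* as

$$r^\star(\mathcal K)=\sup\{r\ge0:\Psi_r(\mathcal K)>0\}.$$

### B. Width and Singular Values

The matrix $VP$ describes a simplex up to translation. If $VP$ is $a$ times an orthogonal matrix, the simplex is regular with edge $a\sqrt2$.

**Lemma 1:** We have $\Phi_r(V)>0$ if and only if $r<w(V)/2$. Moreover, if $\sigma_{\min}(VP)\ge\lambda\ge0$, then $w(V)\ge2\lambda/\sqrt N$ and

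$$\Phi_r(V)\ge\frac{\sqrt N}{d!}\,(\lambda-r\sqrt N)^d,\qquad 0\le r\le\lambda/\sqrt N.\tag{2}$$

*Proof:* The minimum in (1) vanishes exactly when some hyperplane is within distance $r$ of every vertex, that is, when $w(V)\le2r$. Next, right-multiplying $[V^T\ \mathbf 1]^T$ by the orthogonal matrix $[P\ \ \mathbf 1/\sqrt N]$ gives

$$\mathrm{vol}(V)=\sqrt N\,|\det(VP)|/d!.\tag{3}$$

An admissible perturbation of $V$ has Frobenius norm at most $r\sqrt N$, so it lowers each singular value of $VP$ by at most that amount. This proves (2), and the width bound follows from the first statement. ∎

Thus $r^\star(\mathcal K)$ is half the largest width of a simplex in $\mathcal K$.

## III. BREAKDOWN OF MAXIMUM-VOLUME SIMPLICES

We first ask what the initialization of WAVMAX can guarantee. The following classical argument covers the solutions of Winter's problem and the exact fixed points of AVMAX with positive volume.

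**Property 1:** Suppose that $V\in\mathcal K^N$ has positive oriented volume, and that replacing any one vertex by a point of $\mathcal K$ does not increase it. Then $w(V)\ge w/d$, so $\Phi_r(V)>0$ for $r<w/(2d)$.

*Proof:* Replacing $v_j$ by $x$ multiplies the oriented volume by the barycentric coordinate $\theta_j(x)$. Hence $\theta_j\le1$ on $\mathcal K$. The numbers $(1-\theta_j(x))/d$ are then convex weights, and

$$x=\sum_jv_j-d\sum_j\frac{1-\theta_j(x)}d\,v_j.$$

So $\mathcal K$ lies in a translate of $-d\,\mathrm{conv}\{v_1,\dots,v_N\}$. ∎

Solving Winter's problem to global optimality does not improve this order.

**Property 2:** Let $N\ge8$ and $m=\lfloor N/4\rfloor$. There is a data set of $N+2$ pixels satisfying (A1) for which Winter's problem has a unique solution $V$, up to ordering, and every simplex $V'$ sharing at least $N-1$ vertices with $V$ satisfies

$$\Phi_r(V')=0\qquad\text{for all } r\ge\frac{3w}{2m}.$$

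*Proof:* See Appendix A. ∎

For such radii, the objective in (1) is zero at Winter's solution and remains zero under every single-vertex update. The next section shows that it is nevertheless positive elsewhere, up to radii larger by a factor of order $\sqrt N$.

## IV. OPTIMAL ORDER OF THE BREAKDOWN RADIUS

### A. Almost Regular Simplices

A body of width $w$ may have inradius only of order $w/\sqrt N$ [8]. We show that it still accommodates a Gaussian vector whose typical length is of order $w$, up to an error that is small in every direction.

**Lemma 2 (Gaussian Coupling):** Suppose that (A1) holds. Let $\delta>0$ and $s=\delta w/(5\sqrt N)$. There are a point $x_0\in\mathcal K$ and jointly distributed random vectors $g\sim\mathcal N(0,I_d)$ and $\rho$ such that

$$x_0+s(g+\rho)\in\mathcal K\ \text{ almost surely},\qquad \mathbb E[\rho\rho^T]\preceq\delta^2I_d.$$

*Proof:* See Appendix B. ∎

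Taking $N$ independent copies as vertices leaves two difficulties. Second moments do not control the typical spectral norm of the error matrix, and a square Gaussian matrix is nearly singular. For the first difficulty, an event of exponentially small probability will suffice.

**Lemma 3:** Let $0<\delta\le1/2$, and let $R\in\mathbb R^{d\times N}$ have independent columns with $\mathbb E[\rho_j\rho_j^T]\preceq\delta^2I_d$. Then

$$\Pr\{\|R\|\le2\sqrt{\delta N}\}\ge(1-\delta)^N.$$

*Proof:* See Appendix C. ∎

The second difficulty is removed by averaging all configurations whose Gaussian part has the same orthogonal polar factor. The average is feasible because the vertices in (1) range over the convex hull of the pixels.

**Theorem 1 (Almost Regular Inscribed Simplex):** Suppose that (A1) holds. Let $0<\varepsilon<1$ and $a=\varepsilon^2w/640$, and let $O$ be a Haar-distributed $d\times d$ orthogonal matrix. Then

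$$\mathbb E\min_{V\in\mathcal K^N}\|VP-aO\|\le\varepsilon a.\tag{4}$$

In particular, for some $V\in\mathcal K^N$, all singular values of $VP$ lie in $[(1-\varepsilon)a,(1+\varepsilon)a]$.

*Proof:* See Appendix D. ∎

### B. Consequences for the Worst Case Winter Problem

**Theorem 2 (Breakdown Radius):** Under (A1),

$$r^\star(\mathcal K)\ge\frac{w}{4320\sqrt N},\qquad \Psi_r(\mathcal K)\ge\frac{\sqrt N}{d!}\Big(\frac w{4320}-r\sqrt N\Big)^d,\tag{5}$$

where the second inequality holds for $0\le r\le w/(4320\sqrt N)$. Conversely, for every $N\ge3$ and $\eta>0$, there is a finite data set satisfying (A1) with

$$r^\star(\mathcal K)\le(1+\eta)\frac{w\sqrt N}{2(N-1)}.\tag{6}$$

Consequently, for all $d\ge2$,

$$\frac1{2160\sqrt{d+1}}\le\Lambda_{d+1}(d)\le\frac{\sqrt{d+1}}d.$$

*Proof:* See Appendix E. ∎

The same estimates show that balls are the least favorable clouds at all radii simultaneously, up to a fixed change of scale.

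**Corollary 1:** Under (A1), let $\mathcal B\subset\mathbb R^d$ be a ball of radius $w/12960$. Then $\Psi_r(\mathcal K)\ge\Psi_r(\mathcal B)$ for every $r\ge0$.

*Proof:* See Appendix E. ∎

*Remark 1:* The examples in Property 2 and (6) are compatible with the noiseless linear mixing model, since every finite cloud lies in a large enough simplex. They do not have pure pixels. With pure pixels and no noise, $\mathcal K$ is itself a simplex and $r^\star=w/2$.

*Remark 2:* The improvement in (5) is one of order. With the present constant, it exceeds the bound of Property 1 only when $N$ is in the millions. Also, a positive value of (1) does not imply that its maximizer is close to the true endmembers.

## V. SEMIDEFINITE INITIALIZATION

Once the orientation $O$ is fixed, searching for the simplex is a convex problem:

$$\begin{aligned}\max_{\Theta\in\mathbb R_+^{L\times N},\ \lambda}\quad&\lambda\\ \text{s.t.}\quad&\mathbf 1^T\Theta=\mathbf 1^T,\\ &O^T\widetilde X\Theta P+(O^T\widetilde X\Theta P)^T\succeq2\lambda I_d.\end{aligned}\tag{7}$$

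**TABLE I. SEMIDEFINITE INITIALIZATION**

| | |
|---|---|
| Given | the data $\widetilde X$ and a number of trials $k$. |
| Step 1 | Draw $k$ independent Haar orthogonal matrices. |
| Step 2 | Solve (7) for each, and keep a solution $(\hat\Theta,\hat\lambda)$ of largest value. |
| Step 3 | Output $\hat V=\widetilde X\hat\Theta$ and the certified radius $\hat r=\hat\lambda/\sqrt N$. |

**Theorem 3:** Suppose that the data hull satisfies (A1). The output of Table I always satisfies (2) with $\lambda=\hat\lambda$, so $\Phi_r(\hat V)>0$ for $r<\hat r$. With probability at least $1-2^{-k}$,

$$\hat r\ge\frac{w}{17280\sqrt N}.$$

*Proof:* Equal columns of $\Theta$ are feasible with $\lambda=0$, so $\hat\lambda\ge0$. For a unit vector $u$ and the selected $O$,

$$\|\hat VPu\|\ge u^TO^T\hat VPu\ge\hat\lambda.$$

Lemma 1 therefore applies.

Now take $\varepsilon=1/3$ in Theorem 1, so that $a=w/5760$. By Markov's inequality, in each trial there is, with probability at least $1/2$, some $V\in\mathcal K^N$ with $\|VP-aO\|\le2a/3$. Writing $V=\widetilde X\Theta$ gives a feasible point of (7) with $\lambda=a/3$. The trials are independent. ∎

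Problem (7) has $LN+1$ variables and one $d\times d$ matrix inequality, so it can be solved to a prescribed accuracy in polynomial time. Neither $w$ nor the barrier used in the analysis is computed. Any later refinement that does not decrease $\Phi_r$ retains the guarantee. By (6), no method can guarantee a larger order in terms of $w$ and $N$.

## VI. CONCLUSION

For full-dimensional data of width $w$, the worst case Winter criterion always remains nondegenerate up to a radius of order $w/\sqrt N$, and this order is optimal. Maximum-volume initialization can lose a further factor of order $\sqrt N$, which a randomized SDP avoids. The proof also determines the order of the Gritzmann–Lassak constant for simplices. We have not determined the sharp constant, nor whether the same order holds when the vertices must be pixels.

## APPENDIX

### A) Proof of Property 2

Choose $h_1,h_2\in\{0,\pm1\}^N$ with disjoint supports, each having $m$ entries $+1$ and $m$ entries $-1$. Let the columns of $W\in\mathbb R^{N\times(N-3)}$ be an orthonormal basis of $\{\mathbf 1,h_1,h_2\}^\perp$, and put

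$$V=\begin{bmatrix}h_1^T/m\\ h_2^T/m\\ NW^T\end{bmatrix}.$$

This matrix has rank $d$ and $V\mathbf 1=0$, so its columns are the vertices of a nondegenerate simplex. The pixels are these columns and the two coordinate vectors

$$e_k=V(\mathbf 1/N+h_k/2),\qquad k=1,2.$$

*Width of the data.* The hull contains $0$, $e_1$, and $e_2$. It also contains $(0,0,b)=V(\mathbf 1+Wb)/N$ whenever $\|b\|\le1$. Its width in a unit direction $(u',u'')\in\mathbb R^2\times\mathbb R^{N-3}$ is therefore at least

$$\max\{\|u'\|/\sqrt2,\ 2\|u''\|\}\ge2/3.$$

*Winter's solution.* The barycentric coordinates of $e_1,e_2$ with respect to $V$ have magnitude at most $5/8$. Substituting one or both for vertices of $V$ multiplies the volume by the magnitude of a minor of order one or two. This factor is at most $5/8$ or $25/32$, respectively. Thus only orderings of $V$ maximize volume among pixel tuples.

For general vertices in the hull, draw one pixel for each vertex independently, according to its convex weights. By multilinearity, the oriented volume is the expected oriented volume of the drawn tuple. At a maximizer, every tuple of positive probability must therefore be an ordering of $V$. Two orderings cannot differ in exactly one position, so all the draws are deterministic. This proves uniqueness.

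*Single-vertex updates.* Let $y$ be the new vertex of $V'$, and choose a unit vector $u\in\mathrm{span}\{e_1,e_2\}$ orthogonal to $y$. Every column of $V$ satisfies $|u^Tv_j|\le1/m$. Hence $w(V')\le2/m\le3w/m$, and Lemma 1 finishes the proof. ∎

### B) Proof of Lemma 2

We use the following published result [11, Theorems 1.3 and 1.5].

**Fact 1 (Canonical Barrier):** Let $\mathcal C\subset\mathbb R^N$ be a nonempty open convex cone whose closure contains no line. There is a smooth function $F$ on $\mathcal C$, with positive definite Hessian $H$ and tending to $+\infty$ at the boundary, such that

$$\log\det H=2F,\qquad F(tz)=F(z)-N\log t\quad(t>0).\tag{8}$$

The Riemannian metric $H$ has nonpositive Ricci curvature.

Apply this to

$$\mathcal C=\{(\tau x,\tau):\tau>0,\ x\in\mathrm{int}\,\mathcal K\},$$

and put $f(x)=F(x,1)$.

*Step 1: Two consequences of Fact 1.* Subscripts on $F$ denote derivatives, $H^{ij}$ denotes an entry of $H^{-1}$, and repeated indices are summed. Define

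$$Q_{kl}=H^{ia}H^{jb}F_{kij}F_{lab}.$$

The Ricci tensor of a Hessian metric is [21]

$$\tfrac14\big(Q_{kl}-F_{kli}H^{ij}H^{ab}F_{jab}\big).$$

Differentiating (8) gives

$$H^{ab}F_{jab}=2F_j,\qquad H^{ij}F_j=-z_i,\qquad F_{kli}z_i=-2H_{kl}.$$

The Ricci tensor is thus $(Q-4H)/4$, and so

$$Q\preceq4H.\tag{9}$$

Next, for $z,z'\in\mathcal C$, the convex function

$$t\mapsto F(z+tz')=F(z/t+z')-N\log t$$

tends to $-\infty$ as $t\to\infty$, so it is nonincreasing. By continuity, $F(z+z')\le F(z)$ also for $z'\in\overline{\mathcal C}$. With homogeneity, this gives

$$f((1-t)x+tb)\le f(x)-N\log(1-t)\tag{10}$$

for $x\in\mathrm{int}\,\mathcal K$, $b\in\mathcal K$, and $0\le t<1$.

*Step 2: Choice of two starting points.* We claim that there are $p,q\in\mathrm{int}\,\mathcal K$ and $d\times d$ matrices $A_p,A_q$ such that

$$A_p+A_q=I,\qquad A_p^T\nabla^2f(p)A_p+A_q^T\nabla^2f(q)A_q\preceq\frac{10N}{w^2}I.\tag{11}$$

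For $\|y\|<w$, let

$$\psi(y)=\min\{f(p)+f(q):p,q\in\mathrm{int}\,\mathcal K,\ p-q=y\}.$$

Write $y=t(b-b')$ with $t=\|y\|/w$ and $b,b'\in\mathcal K$. If $x_*$ minimizes $f$, the points $(1-t)x_*+tb$ and $(1-t)x_*+tb'$ are feasible. Since $\psi(0)=2f(x_*)$, (10) gives

$$\psi(y)\le\psi(0)-2N\log(1-\|y\|/w).\tag{12}$$

Because $f$ is strictly convex and diverges at the boundary, the minimizing pair exists and is unique. It is characterized by $\nabla f(p)+\nabla f(q)=0$ and is smooth in $y$ by the implicit function theorem.

Set $A_p=\partial p/\partial y$ and $A_q=-\partial q/\partial y$. Then $A_p+A_q=I$ and $\nabla\psi=\nabla f(p)=-\nabla f(q)$. Hence

$$\nabla^2\psi=\nabla^2f(p)A_p=\nabla^2f(q)A_q,$$

so the quadratic expression in (11) equals $\nabla^2\psi(y)$.

Now maximize $\psi(y)-5N\|y\|^2/w^2$ over $\|y\|\le0.7w$. Since $2\log(10/3)<2.45$, (12) shows that every boundary value is below the value at $0$. At an interior maximizer, $\nabla^2\psi\preceq10Nw^{-2}I$, which proves (11).

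*Step 3: A diffusion in the product cone.* From here on, $F,H,Q$ refer to the function $F(z)+F(z')$ on $\mathcal D=\mathcal C\times\mathcal C$. Its derivative tensors are block diagonal, so $\log\det H=2F$ and (9) still hold.

Let $\mathcal L=\frac12H^{ij}\partial_i\partial_j$ act entrywise on matrices. Differentiating $\log\det H=2F$ twice gives $H^{ij}F_{ijkl}-Q_{kl}=2H_{kl}$. Therefore

$$\mathcal LH=H+Q/2\preceq3H.\tag{13}$$

The formula for the second derivative of an inverse then gives

$$\mathcal L(H^{-1})=H^{-1}(Q-\mathcal LH)H^{-1}=H^{-1}(Q/2-H)H^{-1}\preceq H^{-1}.\tag{14}$$

Let $z_0=(p,1,q,1)$, and define the $2N\times d$ matrix

$$A=2\sqrt2\,s\,[A_p^T\ \ 0\ \ A_q^T\ \ 0]^T.$$

Its two zero rows correspond to the heights $\tau,\tau'$. On $\mathcal D$, put

$$S=A^THA,\qquad M=(I+S)^{-1/2},\qquad D=(H^{-1}-AM^2A^T)^{1/2}.$$

Since $\|H^{1/2}AM\|^2=\|MSM\|<1$, the matrix under the last square root is positive definite. All three matrices are therefore smooth. Also, (11) gives

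$$S(z_0)\preceq80Ns^2w^{-2}I=\tfrac{16}5\delta^2I.\tag{15}$$

With independent standard Brownian motions $\beta$ in $\mathbb R^d$ and $\beta'$ in $\mathbb R^{2N}$, solve

$$dZ_t=AM(Z_t)\,d\beta_t+D(Z_t)\,d\beta'_t,\qquad Z_0=z_0.$$

The generator of this diffusion is $\mathcal L$.

The function $G=F+\tau+\tau'$ is bounded below and has compact sublevel sets in $\mathcal D$, because each factor contributes $f(x)+\tau-N\log\tau$. Moreover, $\mathcal LG=N$. By Itô's formula, the expectation of $G$, stopped on leaving a sublevel set, is at most $G(z_0)+Nt$ at time $t$. The exit times consequently tend to infinity, and $Z_t\in\mathcal D$ for all $t$.

If a smooth function $\chi\ge0$ satisfies $\mathcal L\chi\le c\chi$, then $e^{-ct}\chi(Z_t)$ is a nonnegative local supermartingale, hence a supermartingale. Applying this to the quadratic forms in (13) and (14) yields

$$\mathbb E\,S(Z_t)\preceq e^{3t}S(z_0),\qquad \mathbb E\,H(Z_t)^{-1}\preceq e^tH(z_0)^{-1}.\tag{16}$$

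*Step 4: Averaging out $\beta'$.* Since $D^2\preceq H^{-1}$, (16) makes $\int_0^{1/2}D\,d\beta'$ square integrable with mean zero. Every square integrable functional of $\beta$ is a constant plus a stochastic integral against $\beta$ [22]. Such a functional is orthogonal to $\int_0^{1/2}D\,d\beta'$, so the latter has conditional mean zero given $\beta$. It follows that

$$\mathbb E[Z_{1/2}\mid\beta]=z_0+AY,\qquad Y=\mathbb E\Big[\int_0^{1/2}M(Z_t)\,d\beta_t\ \Big|\ \beta\Big].$$

By convexity, this point lies in $\overline{\mathcal D}$, and both of its heights equal one. Hence $p+2\sqrt2sA_pY$ and $q+2\sqrt2sA_qY$ belong to $\mathcal K$. So does their midpoint $x_0+\sqrt2sY$, where $x_0=(p+q)/2$.

Set $g=\sqrt2\,\beta_{1/2}$ and $\rho=\sqrt2\,(Y-\beta_{1/2})$. Then $g$ is standard Gaussian and $x_0+s(g+\rho)\in\mathcal K$.

For $y\ge1$, the inequalities $y^2\ge4(y-1)$ and $y+1\ge2$ imply $(1-1/y)^2\le(y^2-1)/8$. Applied to the eigenvalues of $(I+S)^{1/2}$, this gives $(I-M)^2\preceq S/8$. Conditional Jensen, the Itô isometry, (15), and (16) now yield

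$$\mathbb E[\rho\rho^T]\preceq2\int_0^{1/2}\mathbb E\,(I-M(Z_t))^2\,dt\preceq\frac14\cdot\frac{e^{3/2}-1}3\cdot\frac{16}5\,\delta^2I\preceq\delta^2I.\qquad∎$$

### C) Proof of Lemma 3

We follow the upper barrier of [18]. Put $B_j=\sum_{i\le j}\rho_i\rho_i^T$ and $b_j=2\delta(N+j)$. Call step $j$ *good* if

$$B_j\prec b_jI,\qquad \mathrm{tr}(b_jI-B_j)^{-1}\le\frac1{2\delta}.$$

Step $0$ is good because $d\le N$.

Condition on $\rho_1,\dots,\rho_j$, and suppose that step $j$ is good. Define

$$J=(b_{j+1}I-B_j)^{-1},\qquad \gamma=\mathrm{tr}(b_jI-B_j)^{-1}-\mathrm{tr}\,J.$$

Diagonalizing $B_j$ shows that $\gamma\ge2\delta\,\mathrm{tr}\,J^2$. The positive definite matrix $T=J^2/\gamma+J$ therefore has trace at most $1/\delta$. With $\rho=\rho_{j+1}$, we get $\mathbb E[\rho^TT\rho]\le\delta$. Hence $\rho^TT\rho<1$ with conditional probability at least $1-\delta$.

On this event $\rho^TJ\rho<1$, so $B_{j+1}\prec b_{j+1}I$. The Sherman–Morrison formula gives

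$$\mathrm{tr}(b_{j+1}I-B_{j+1})^{-1}=\mathrm{tr}\,J+\frac{\rho^TJ^2\rho}{1-\rho^TJ\rho}\le\mathrm{tr}\,J+\gamma\le\frac1{2\delta}.$$

Thus step $j+1$ is good. With probability at least $(1-\delta)^N$ all steps are good, and then $RR^T\prec4\delta NI$. ∎

### D) Proof of Theorem 1

Apply Lemma 2 with $\delta=\varepsilon^2/64$. For $d\times d$ matrices $Y$, define

$$\varphi(Y)=\min_{V\in\mathcal K^N}\|VP/s-Y\|.$$

This is the spectral-norm distance to a compact convex set. It is therefore convex, and it is 1-Lipschitz in the Frobenius norm.

Take $N$ independent copies $(g_j,\rho_j)$, and set $\Gamma=[g_1,\dots,g_N]P$ and $R=[\rho_1,\dots,\rho_N]$. The entries of $\Gamma$ are independent standard Gaussians. Choosing $v_j=x_0+s(g_j+\rho_j)$ shows that $\varphi(\Gamma)\le\|RP\|\le\|R\|$. By Lemma 3,

$$\Pr\{\varphi(\Gamma)\le2\sqrt{\delta N}\}\ge(1-\delta)^N\ge e^{-2\delta N}.$$

Gaussian concentration [23, Theorem 5.6] states that $\Pr\{\varphi(\Gamma)\le\mathbb E\varphi(\Gamma)-t\}\le e^{-t^2/2}$ for $t>0$. Comparing the two inequalities gives

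$$\mathbb E\,\varphi(\Gamma)\le4\sqrt{\delta N}.\tag{17}$$

Write $\Gamma=O|\Gamma|$, where $|\Gamma|=(\Gamma^T\Gamma)^{1/2}$. By left orthogonal invariance, $O$ is Haar distributed and independent of $|\Gamma|$. By right invariance, $\mathbb E|\Gamma|=\alpha I$ for a scalar $\alpha$. Thus $\mathbb E[\Gamma\mid O]=\alpha O$.

We have $\mathbb E\,\mathrm{tr}|\Gamma|^2=d^2$ and $\mathbb E\,\mathrm{tr}|\Gamma|^4=d^2(2d+1)$. Hölder's inequality, applied to the singular values, gives

$$d^2\le(d\alpha)^{2/3}\big(d^2(2d+1)\big)^{1/3}.$$

Hence $\alpha\ge d/\sqrt{2d+1}\ge\sqrt N/2$ for $d\ge2$.

Put $a'=s\alpha$, so that $a'\ge\delta w/10=a$. Jensen's inequality and (17) give

$$\mathbb E\min_{V\in\mathcal K^N}\|VP-a'O\|=s\,\mathbb E\,\varphi(\alpha O)\le4s\sqrt{\delta N}\le8\sqrt\delta\,a'=\varepsilon a'.$$

The set $\{VP:V\in\mathcal K^N\}$ is convex and contains zero. Scaling by $a/a'\le1$ therefore proves (4). For at least one $O$, the minimum in (4) is at most $\varepsilon a$, which gives the singular value bounds. ∎

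### E) Proofs of Theorem 2 and Corollary 1

Theorem 1 with $\varepsilon=2/3$ provides $V\in\mathcal K^N$ with $\sigma_{\min}(VP)\ge w/4320$. Lemma 1 then gives (5).

For the converse, consider a nondegenerate simplex in the unit ball. The regular one is the widest [9], but the following estimate suffices. Let $c_j$ be the gradient of the barycentric coordinate $\theta_j$. Differentiating $x=\sum_j\theta_j(x)v_j$ and taking traces gives

$$d=\sum_jc_j^Tv_j\le\sum_j\|c_j\|.$$

Averaging over signs $\xi_j\in\{\pm1\}$ shows that some choice satisfies

$$\Big\|\sum_j\xi_jc_j\Big\|^2\ge\sum_j\|c_j\|^2\ge d^2/N.$$

The affine function $\sum_j\xi_j\theta_j$ takes values in $[-1,1]$ on the simplex. Hence

$$w(V)\le2\sqrt N/d.\tag{18}$$

A sufficiently fine finite subset of the unit sphere has a hull of width at least $2/(1+\eta)$. For this hull, (18) and Lemma 1 give (6). The bounds on $\Lambda_{d+1}(d)$ follow from (5) and (18), since the largest inscribed simplex width is $2r^\star$.

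For Corollary 1, center $\mathcal B$ at the origin and let $b=w/12960$ be its radius. If $r\ge b\sqrt N/d$, then $\Psi_r(\mathcal B)=0$ by (18). Otherwise $r\sqrt N<3b/2$, and (5) gives

$$\Psi_r(\mathcal K)\ge\frac{\sqrt N}{d!}(3b/2)^d.$$

Every $V\in\mathcal B^N$ satisfies $\|VP\|_F^2\le Nb^2$. By (3) and the arithmetic–geometric mean inequality,

$$\Psi_r(\mathcal B)\le\frac{\sqrt N}{d!}\big(b\sqrt{N/d}\big)^d.$$

Since $\sqrt{N/d}\le3/2$, the corollary follows. ∎
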